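# Learning via the Quasi-Optimality Principle: Oracle Inequalities for Single- and Multi-Penalty Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quasi-optimality principle selects the regularization parameter at which the regularized solution moves most slowly. It needs neither the noise level nor validation data. Below saturation, its known optimality results assume that the solution is random or self-similar. We study the principle for kernel regression with random design and unknown, input-dependent noise. We show that no such assumption on the solution is needed, provided that the quasi-optimality curve is read from the side of small parameters. Suppose that the noise-weighted effective dimension is regularly varying. Then, for every nonzero target in the reproducing kernel Hilbert space and with probability tending to one, the first corner of the curve gives an error in the norm of that space at most 4.5 times the error of the best parameter. A similar inequality holds in the prediction norm. Hence the rule attains the minimax rates under general source conditions, with no logarithmic loss and no constant to calibrate. The first local minimizer loses at most a factor $\sqrt{\log m}$, and this loss occurs. The global minimizer loses a power of the sample size $m$, which we determine exactly. For several penalties, we show that the penalty balancing principle with a fixed weight is inconsistent, and we prove an oracle inequality for a replacement based on quasi-optimality.

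**Keywords:** Learning theory, Quasi-optimality principle, Multi-penalty regularization, Oracle inequality, Optimal rates.

**Mathematics Subject Classification 2020:** 68T05, 62G08, 65J20.

## 1 Introduction

Let $X$ be a compact metric space and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a probability measure $\rho$ on $X\times\mathbb R$. To estimate the regression function $f_\rho$ in a reproducing kernel Hilbert space $\mathcal H_K$, one computes

$$f_{\mathbf z,\boldsymbol\lambda}=\operatorname*{argmin}_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda_1\|f\|_K^2+\sum_{j=2}^p\lambda_j\|B_jf\|_K^2\Big\},\tag{1}$$

where the $B_j$ are bounded operators. For $p=1$ this is kernel ridge regression, and we write $f_{\mathbf z,\lambda}$. A graph Laplacian as second penalty gives manifold regularization [2].

Optimal rates are known when the parameters are chosen from the smoothness of $f_\rho$; see [3, 4] for one penalty and Rastogi [1] for two. That smoothness is not available in practice. The experiments of [1] therefore use two heuristic rules: the quasi-optimality principle for one penalty, and the penalty balancing principle of Ito et al. [5] for two. The rigorous analysis of multi-penalty parameter choice is left open there, and neither rule is given a statistical guarantee.

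Other rules are better understood. Hold-out validation is adaptive in the prediction norm [6]. Minimal penalties handle an unknown constant variance in fixed design [7]. Lepskii-type rules also cover the norm of $\mathcal H_K$ [8–12], but they take bounds on the noise as input. Their guarantees refer to a priori error bounds rather than to the actual error of the best parameter.

The quasi-optimality principle goes back to Tikhonov and Glasko [13]. It minimizes $\psi(\lambda)=\|\lambda\,\partial_\lambda f_{\mathbf z,\lambda}\|$. It has been used as a heuristic in learning [8] and in multi-penalty regularization [26]. By Bakushinskii's theorem [14], such a rule cannot converge for arbitrary noise in an ill-posed problem, so the noise must be restricted. The existing optimality theory restricts the solution as well. Bauer and Reiß [15] average over random solutions. The results of [16–19] require, below saturation, two-sided decay or self-similarity conditions on the solution, and otherwise give slower rates. Raus and Hämarik [20] showed that some local minimizer of $\psi$ is nearly optimal, which raises the question of which one to take.

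We answer this question in the learning setting. For a source condition of order $r$, let $\varepsilon_m$ be the minimax rate. Put $\mu=r$ for the norm of $\mathcal H_K$ and $\mu=r+\frac12$ for the prediction norm. For $\mu<1$ the worst-case errors are as follows.

| Choice of the parameter | Worst-case error | Reference |
|---|---|---|
| Global minimizer of $\psi$ | $\varepsilon_m^{2\mu/(1+\mu)}$ | Theorems 2.2, 4.1 |
| Smallest local minimizer of $\psi$ | $\varepsilon_m\sqrt{\log m}$ (lower bound in $\mathcal H_K$) | Theorems 2.1, 4.2 |
| First corner of $\psi$ | $\varepsilon_m$ | Theorem 2.1 |

The corner is the first point at which the logarithmic slope of $\psi$ falls below half of its initial size. Our main result, Theorem 2.1, is stronger than a rate. It compares the chosen parameter with the best one for the given target and the given sample. To our knowledge, it is the first inequality of this kind in the norm of $\mathcal H_K$, under random design, for a rule that uses no information on the noise. Theorem 2.3 gives a deterministic version for linear ill-posed problems. Section 3 treats several penalties.

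The division of the main proof into two cases follows Lepskii [21]. Proposition 2.2 is a Tauberian argument of Karamata's type [22]. The rule of Section 3 is related to Mallows' criterion [23].

### 1.1 Mathematical Preliminaries and Notations

Let $K$ be a Mercer kernel, normalized so that $K(x,x)\le1$, and put $K_x=K(x,\cdot)$. The integral operator $L_K=\int K_x\otimes K_x\,d\rho_X$ acts on $\mathcal H_K$. It has eigenvalues $1\ge t_1\ge t_2\ge\dots$ and orthonormal eigenvectors $e_n$. We give $\mathbb R^m$ the inner product $\langle c,c'\rangle_m=\frac1m\sum_ic_ic_i'$. The sampling operator is $S_{\mathbf x}f=(f(x_i))_{i\le m}$, and $T=S_{\mathbf x}^*S_{\mathbf x}$. Thus $f_{\mathbf z,\lambda}=(T+\lambda)^{-1}S_{\mathbf x}^*\mathbf y$.

For $s\in\{0,\frac12\}$ put

$$\|g\|_s=\|L_K^sg\|_K,\qquad |g|_s=\|T^sg\|_K,\qquad \langle g,h\rangle_s=\langle T^sg,T^sh\rangle_K .$$

For $s=0$ both norms equal $\|g\|_K$. For $s=\frac12$ the first is the norm $\|g\|_\rho$ of $\mathscr L^2_{\rho_X}$, and the second is the computable norm $\|S_{\mathbf x}g\|_m$.

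**Assumption 1. (Noise)** *We have $y=f_\rho(x)+\xi$, where $\|f_\rho\|_K\le R$, $|\xi|\le M$, $E(\xi|x)=0$ and $\sigma^2(x):=E(\xi^2|x)\ge\sigma_0^2>0$.*

Define the effective dimension and its noise-weighted version by

$$\mathcal N(\lambda)=\operatorname{Tr}\big((L_K+\lambda)^{-1}L_K\big),\qquad \mathcal N_\sigma(\lambda)=\int_X\sigma^2(x)\langle K_x,(L_K+\lambda)^{-1}K_x\rangle_K\,d\rho_X .$$

Then $\sigma_0^2\mathcal N\le\mathcal N_\sigma\le M^2\mathcal N$ and $\mathcal N(\lambda)\le1/\lambda$.

**Assumption 2. (Regular variation)** *For some $b>1$ and every $z>0$, $\mathcal N_\sigma(z\lambda)/\mathcal N_\sigma(\lambda)\to z^{-1/b}$ as $\lambda\to0$.*

For constant variance this holds whenever $n^bt_n$ has a positive finite limit, as in Weyl's law for Sobolev kernels. It implies $\mathcal N_\sigma(\lambda)\ge\lambda^{-c}$ for some $c>0$ and all small $\lambda$. The next assumption is used only for explicit rates.

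**Assumption 3. (Polynomial decay)** *$t_n\asymp n^{-b}$, so that $\mathcal N(\lambda)\asymp\lambda^{-1/b}$ on $(0,1]$.*

For a continuous increasing $\phi$ with $\phi(0)=0$, the source set is $\Omega_{\phi,R}=\{\phi(L_K)g:\|g\|_K\le R\}$. We normalize $\phi(1)\le 1$ and write $\Omega_{r,R}$ when $\phi(t)=t^r$. We also put

$$\lambda_-=\frac{\log^2m}{m},\qquad\lambda_+=m^{-1/5},\qquad I_m=[\lambda_-,\lambda_+],\qquad\beta=1-2s+\frac1b,\qquad k=\frac{\beta(\beta+1)}6 .$$

**Definition 1.1.** Let $D=\lambda\,d/d\lambda$. The quasi-optimality function and its rate of descent are

$$\psi(\lambda)=|Df_{\mathbf z,\lambda}|_s,\qquad\theta(\lambda)=-D\log\psi(\lambda).$$

For $\eta\in\mathbb R$, let $\lambda(\eta)$ be the largest $\lambda\in[\lambda_-,1]$ such that $t^\eta\psi(t)$ is nonincreasing on $[\lambda_-,\lambda]$. We consider three rules:

- $\lambda_{\rm glob}$ is a minimizer of $\psi$ on $[\lambda_-,1]$;
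- $\lambda_{\rm loc}=\lambda(0)$ is the smallest local minimizer of $\psi$ on that interval;
- $\lambda_{\rm cor}=\lambda\big(\theta(\lambda_-)/2\big)$ is the first corner.

None of the rules involves $b$, $M$, $\sigma$, $R$ or $\phi$. Some lower cut-off is necessary, because $\psi(\lambda)\to0$ as $\lambda\to0$ for every finite sample.

**Convention.** The law of $(x,\xi)$ is fixed, while $f_\rho$ may depend on $m$. Estimates of random quantities hold on events whose probability tends to one as $m\to\infty$. These probabilities, the $o(\cdot)$ terms and the positive constants $c,C$ are uniform in $f_\rho$. Each estimate holds simultaneously for all $\lambda$ in the stated range.

We use two standard inequalities. By [24, Lemma 17], for $u\ge1$ and $\lambda\le t_1$, with probability at least $1-2e^{-u}$,

$$\|(L_K+\lambda)^{-1/2}(T-L_K)(L_K+\lambda)^{-1/2}\|\le C(h+\sqrt h),\qquad h=\frac{u\log(4e\mathcal N(\lambda))}{m\lambda}.$$

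Taking $\lambda=\lambda_-$ and $u=\sqrt{\log m}$ gives the operator inequality

$$\pm(T-L_K)\le o(1)\,(L_K+\lambda_-).\tag{2}$$

By [3, Proposition 2], the mean of $m$ independent copies of a Hilbert space valued variable $Z$ with $\|Z\|\le Z_0$ deviates from $EZ$ by at most $C\big(Z_0/m+\sqrt{E\|Z\|^2/m}\big)\log(2/\delta)$, with probability at least $1-\delta$. Apply this in the Hilbert–Schmidt norm to $Z=(L_K+\lambda)^{-1/2}K_x\otimes K_x$, with $\delta=1/m$ and dyadic $\lambda$. By monotonicity in $\lambda$,

$$\|(L_K+\lambda)^{-1/2}(T-L_K)\|\le C\log m\,\sqrt{\mathcal N(\lambda)/m},\qquad\lambda_-\le\lambda\le1.\tag{3}$$

## 2 Convergence Analysis

In this section we treat one penalty. Propositions 2.1–2.3 describe the curve $\psi$ and lead to the oracle inequality of Theorem 2.1. We then turn to the global minimizer and to deterministic noise.

Put $U=\lambda(T+\lambda)^{-1}$, so that $0\le U\le I$, and let $\zeta=\frac1m\sum_i\xi_iK_{x_i}$. Define

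$$a_\lambda=Uf_\rho,\qquad v_\lambda=(T+\lambda)^{-1}\zeta,\qquad w_\lambda=(I-U)a_\lambda,\qquad q_\lambda=w_\lambda+Uv_\lambda .$$

Then $f_{\mathbf z,\lambda}-f_\rho=v_\lambda-a_\lambda$. From $DU=U(I-U)$ we obtain

$$Da_\lambda=w_\lambda,\qquad Dv_\lambda=-Uv_\lambda,\qquad Dw_\lambda=(I-2U)w_\lambda,\qquad Dq_\lambda=(I-2U)q_\lambda.\tag{4}$$

Thus $|a_\lambda|_s$ is nondecreasing, $|v_\lambda|_s$ is nonincreasing, $|w_\lambda|_s\le|a_\lambda|_s$, and

$$\psi(\lambda)=|q_\lambda|_s,\qquad\theta(\lambda)\psi^2(\lambda)=\langle(2U-I)q_\lambda,q_\lambda\rangle_s.\tag{5}$$

**Proposition 2.1.** *For every sample and all $0<\lambda<\lambda'$,*

$$|f_{\mathbf z,\lambda'}-f_{\mathbf z,\lambda}|_s^2\le6\int_\lambda^{\lambda'}\psi^2(l)\,\frac{dl}l .$$

*Proof.* By the spectral theorem it is enough to show, for $t\ge0$, that

$$\Big(\frac1{t+\lambda}-\frac1{t+\lambda'}\Big)^2\le6\int_\lambda^{\lambda'}\frac{l^2}{(t+l)^4}\frac{dl}l .$$

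By continuity we may assume $t>0$. Multiply by $t^2$ and substitute $u=l/(t+l)$. The claim becomes $(u_2-u_1)^2\le6\int_{u_1}^{u_2}u(1-u)\,du$. Among subintervals of $[0,1]$ of length $h$, the integral is smallest for $[0,h]$. There it equals $h^2/2-h^3/3\ge h^2/6$. □

All the noise terms are determined by the single function $H(\lambda)=\langle\zeta,(T+\lambda)^{-1}\zeta\rangle_K$.

**Proposition 2.2.** *Under Assumptions 1 and 2, for $\lambda\in I_m$,*

$$H(\lambda)=(1+o(1))\frac{\mathcal N_\sigma(\lambda)}m,\qquad|v_\lambda|_s^2\asymp\lambda^{2s-1}H(\lambda),\tag{6}$$

$$|Uv_\lambda|_s^2=(k+o(1))|v_\lambda|_s^2,\qquad\langle(2U-I)Uv_\lambda,Uv_\lambda\rangle_s=\Big(\frac{k\beta}2+o(1)\Big)|v_\lambda|_s^2.\tag{7}$$

*The same relations hold when every quadratic form in $\zeta$ is replaced by its conditional expectation given $\mathbf x$.*

*Proof.* Fix $z_0\ge2$ and let $\lambda\in[\lambda_-/z_0,z_0\lambda_+]$. Put

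$$Z_i=\xi_i(L_K+\lambda)^{-1/2}K_{x_i},\qquad H_0(\lambda)=\Big\|\frac1m\sum_iZ_i\Big\|_K^2 .$$

By (2), $H=(1+o(1))H_0$. The $Z_i$ are centered and satisfy $\|Z_i\|_K^2\le M^2/\lambda$. Their covariance operator $V$ has norm at most $M^2$ and trace $\mathcal N_\sigma(\lambda)$. Hence $E(mH_0)=\mathcal N_\sigma(\lambda)$, and

$$\operatorname{Var}(mH_0)\le\frac1mE\|Z_1\|_K^4+2\operatorname{Tr}V^2\le3M^2\mathcal N_\sigma(\lambda).$$

On this range $\mathcal N_\sigma\ge m^c$. Apply Chebyshev's inequality, with relative tolerance $1/\log m$, at the $O(\log^2m)$ points of a geometric grid of ratio $1+1/\log m$. Between neighboring points, $H_0$ and $\mathcal N_\sigma$ change at most by that ratio. This proves the first relation in (6) on the whole enlarged range.

Let $\nu$ be the spectral measure of $T$ at the vector $\zeta$. Let $\pi_\lambda$ be the image of the probability measure $H(\lambda)^{-1}(t+\lambda)^{-1}d\nu(t)$ under the map $u=\lambda/(t+\lambda)$. Since $t+z\lambda=(t+\lambda)(1+(z-1)u)$,

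$$\int_0^1\frac{d\pi_\lambda(u)}{1+(z-1)u}=\frac{H(z\lambda)}{H(\lambda)}.\tag{8}$$

For fixed $z\in[1,2]$, the right side tends to $z^{-1/b}$ uniformly on $I_m$. The law $\mathrm{Beta}(1/b,1-1/b)$ gives the integral exactly this value, as one sees by expanding in powers of $z-1$.

The closed span of these integrands in $C[0,1]$ contains their derivatives in $z$ at $z=1$, and so it contains all polynomials. Therefore the $\pi_\lambda$-integral of any fixed continuous function converges to its integral under this Beta law, uniformly on $I_m$.

For a polynomial $g$ we have

$$\langle g(U)v_\lambda,v_\lambda\rangle_s=\lambda^{2s-1}H(\lambda)\int_0^1 g(u)\,u^{1-2s}(1-u)^{2s}\,d\pi_\lambda(u).\tag{9}$$

The choice $g=1$ completes (6). It also follows that $\langle g(U)v_\lambda,v_\lambda\rangle_s/|v_\lambda|_s^2$ tends to the mean of $g$ under $\mathrm{Beta}(\beta,2-\beta)$. The second and third moments of this law are $k$ and $k(\beta+2)/4$, which gives (7).

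For the last claim, repeat the proof with $E(\nu|\mathbf x)$ in place of $\nu$. Conditioning does not increase the variance of $H_0$. □

**Proposition 2.3.** *Under Assumptions 1 and 2, for $\lambda\in I_m$,*

$$|f_{\mathbf z,\lambda}-f_\rho|_s^2=(1+o(1))\big(|a_\lambda|_s^2+|v_\lambda|_s^2\big),\tag{10}$$

$$\psi^2(\lambda)=(1+o(1))\big(|w_\lambda|_s^2+k|v_\lambda|_s^2\big),\tag{11}$$

$$\theta(\lambda)\psi^2(\lambda)=\langle(2U-I)w_\lambda,w_\lambda\rangle_s+\Big(\frac{k\beta}2+o(1)\Big)|v_\lambda|_s^2+O\big(m^{-c}|w_\lambda|_s|v_\lambda|_s\big).\tag{12}$$

*Proof.* Let $h_\lambda$ be $a_\lambda$ or $w_\lambda$, and let $g$ be a fixed polynomial. In view of (5) and (7), it is enough to prove

$$|\langle h_\lambda,g(U)v_\lambda\rangle_s|\le m^{-c}|h_\lambda|_s|v_\lambda|_s.\tag{13}$$

The inner product equals $\frac1m\sum_i\xi_iF(x_i)$, where $F=T^{2s}(T+\lambda)^{-1}g(U)h_\lambda$. The function $F$ does not depend on the noise, and

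$$\|S_{\mathbf x}F\|_m=\|T^{1/2}F\|_K\le C\lambda^{s-1/2}|h_\lambda|_s .$$

Condition on $\mathbf x$ and apply Hoeffding's inequality at the $O(m\log m)$ points of a geometric grid of ratio $1+1/m$. By (6), at all these points the inner product is at most

$$C\lambda^{s-1/2}|h_\lambda|_s\sqrt{\frac{\log m}m}\le C\sqrt{\frac{\log m}{\mathcal N_\sigma(\lambda)}}\,|h_\lambda|_s|v_\lambda|_s$$

in absolute value. By (4), its $D$-derivative is $O(|h_\lambda|_s|v_\lambda|_s)$, and the $D$-derivatives of $\log|h_\lambda|_s$ and $\log|v_\lambda|_s$ lie in $[-1,1]$. So (13) extends from the grid to $I_m$. □

**Theorem 2.1.** *Suppose that Assumptions 1 and 2 hold, and let $s\in\{0,\frac12\}$. Put $C_0=4.5$ and $C_{1/2}=5b$. With probability tending to one, uniformly over $\|f_\rho\|_K\le R$,*

$$\|f_{\mathbf z,\lambda_{\rm cor}}-f_\rho\|_s\le C_s\inf_{\lambda\in I_m}\|f_{\mathbf z,\lambda}-f_\rho\|_s,$$

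$$\|f_{\mathbf z,\lambda_{\rm loc}}-f_\rho\|_s\le3\sqrt{\log m}\,\inf_{\lambda\in I_m}\|f_{\mathbf z,\lambda}-f_\rho\|_s .$$

*If also $\|f_\rho\|_\rho\ge\tau$ for a fixed $\tau>0$, then $I_m$ can be replaced by $(0,\infty)$ for $s=0$, and by $[\lambda_-,\infty)$ for $s=\frac12$.*

*Proof.* Write $\mathcal E(\lambda)=|f_{\mathbf z,\lambda}-f_\rho|_s$.

*The initial slope.* We have $|a_{\lambda_-}|_s^2\le R^2\lambda_-^{2s}$. By (6), $|v_{\lambda_-}|_s^2\asymp\lambda_-^{2s}\mathcal N_\sigma(\lambda_-)/\log^2m$. Hence

$$|a_{\lambda_-}|_s=o(|v_{\lambda_-}|_s),\tag{14}$$

and (11), (12) give $\theta(\lambda_-)=\beta/2+o(1)$. So both rules have the form $\hat\lambda=\lambda(\eta)$, with $\eta=\beta/4+o(1)$ or $\eta=0$. Let $\lambda\in I_m$ be arbitrary.

*The case $\lambda\le\hat\lambda$.* On $[\lambda,\hat\lambda]$ we have $\psi(l)\le(\lambda/l)^\eta\psi(\lambda)$. Since $k<1$, relations (10) and (11) give $\psi(\lambda)\le(1+o(1))\mathcal E(\lambda)$. Proposition 2.1 and the triangle inequality yield

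$$\mathcal E(\hat\lambda)\le(1+o(1))\Big(1+\sqrt{\min\{3/\eta,\ 6\log m\}}\Big)\mathcal E(\lambda).\tag{15}$$

*The case $\lambda>\hat\lambda$.* Now $\hat\lambda\in I_m$, and maximality of $\hat\lambda$ gives $\theta(\hat\lambda)\le\eta$. Since $2U-I\ge-I$, relations (11) and (12) at $\hat\lambda$ imply

$$k\Big(\frac\beta2-\eta-o(1)\Big)|v_{\hat\lambda}|_s^2\le(1+\eta+o(1))|w_{\hat\lambda}|_s^2 .$$

Moreover $|w_{\hat\lambda}|_s\le|a_{\hat\lambda}|_s\le|a_\lambda|_s$. Using (10) at both $\hat\lambda$ and $\lambda$, we get

$$\mathcal E^2(\hat\lambda)\le\Big(1+\frac{12(1+\eta)}{(\beta-2\eta)\beta(\beta+1)}+o(1)\Big)\mathcal E^2(\lambda).\tag{16}$$

*The constants.* For $\eta=0$, the factor given by (15) and (16) is $(\sqrt6+o(1))\sqrt{\log m}$. For $\eta=\beta/4+o(1)$ it tends to

$$\max\Big\{1+\sqrt{12/\beta},\ \Big(1+\frac{24+6\beta}{\beta^2(1+\beta)}\Big)^{1/2}\Big\}.$$

If $s=0$, then $\beta>1$, and the maximum is below $1+\sqrt{12}<4.5$. If $s=\frac12$, then $\beta=1/b$, and it is at most $\max\{1+\sqrt{12b},\sqrt{1+24b^2}\}<5b$.

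*Passage to $\|\cdot\|_\rho$.* Let $s=\frac12$ and $\lambda\ge\lambda_-$. By (6) and the monotonicity of $H$,

$$\lambda_-\|f_{\mathbf z,\lambda}-f_\rho\|_K^2\le2\lambda_-R^2+2H(\lambda)\le C|v_{\min\{\lambda,\lambda_+\}}|_s^2 .$$

Together with (2) and (10), this gives

$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2=(1+o(1))\mathcal E^2(\lambda)+o(|v_{\lambda_+}|_s^2).$$

Since $|v_{\lambda_+}|_s\le(1+o(1))\inf_{I_m}\mathcal E$, the inequalities carry over to $\|\cdot\|_\rho$.

*Parameters outside $I_m$.* If $\|f_\rho\|_\rho\ge\tau$, then $|f_\rho|_s\ge\tau/2$ by (2). Hence $|a_{\lambda_+}|_s\ge\tau m^{-1/5}/4$, whereas $|v_{\lambda_+}|_s\le Cm^{-3/10}$. For $\lambda\ge\lambda_+$, monotonicity gives

$$\mathcal E(\lambda)\ge|a_{\lambda_+}|_s-|v_{\lambda_+}|_s\ge(1-o(1))\mathcal E(\lambda_+).$$

For $\lambda\le\lambda_-$, relation (14) gives in the same way $\mathcal E(\lambda)\ge|v_{\lambda_-}|_s-|a_{\lambda_-}|_s\ge(1-o(1))\mathcal E(\lambda_-)$. □

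**Corollary 2.1.** *Suppose that Assumptions 1–3 hold and that $t^{1-s}/\phi(t)$ is nondecreasing. Let $\lambda_*$ solve $\lambda^{\frac12+\frac1{2b}}\phi(\lambda)=m^{-1/2}$. With probability tending to one, uniformly over $f_\rho\in\Omega_{\phi,R}$,*

$$\|f_{\mathbf z,\lambda_{\rm cor}}-f_\rho\|_s\le C\lambda_*^s\phi(\lambda_*).$$

*The same bound holds for $\lambda_{\rm loc}$ with an additional factor $\sqrt{\log m}$.*

*Proof.* Since $ct\le\phi(t)\le1$, we have $m^{-b/(b+1)}\le\lambda_*\le Cm^{-1/4}$. So $\lambda_*\in I_m$ for large $m$, and it suffices to bound the error at $\lambda=\lambda_*$. Put $U_0=\lambda(L_K+\lambda)^{-1}$, and note that

$$U-U_0=(T+\lambda)^{-1}(L_K-T)U_0.\tag{17}$$

The spectral theorem gives $\|U_0f_\rho\|_s\le R\lambda^s\phi(\lambda)$ and $\|U_0f_\rho\|_K\le R\phi(\lambda)=o(1)$. By (2) and (6),

$$\|v_\lambda\|_s^2\le C\lambda^{2s-1}H(\lambda)\le C\lambda^{2s}\phi^2(\lambda).$$

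Finally,

$$E\|(L_K+\lambda)^{-1/2}(L_K-T)U_0f_\rho\|_K^2\le\|U_0f_\rho\|_K^2\,\mathcal N(\lambda)/m .$$

By Markov's inequality, (2) and (17), it follows that $\|(U-U_0)f_\rho\|_s=o(\lambda^s\phi(\lambda))$. □

These are the minimax rates of [1, 3, 4], now obtained without knowledge of $\phi$, $b$ or the noise.

We turn to the global minimizer under Hölder source conditions. Let $r>0$ and $\mu=r+s\le1$, and put

$$\lambda_*=m^{-\frac b{2br+b+1}},\qquad\varepsilon_m=\lambda_*^\mu,\qquad\omega(\lambda)=m^{-1/2}\lambda^{-\beta/2}=\varepsilon_m(\lambda_*/\lambda)^{\beta/2}.$$

The data-free version of $\psi$ is $\psi_0(\lambda)=\|U_0(I-U_0)f_\rho\|_s$.

**Proposition 2.4.** *Suppose that Assumptions 1–3 hold, that $f_\rho\in\Omega_{r,R}$, and that $g$ is a fixed polynomial. For $\lambda_-\le\lambda\le1$,*

$$\|(T+\lambda)^s(g(U)-g(U_0))f_\rho\|_K\le m^{-c}(\omega(\lambda)+\varepsilon_m),\tag{18}$$

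$$c(\psi_0+\omega)-o(\varepsilon_m)\le\psi\le C(\psi_0+\omega)+o(\varepsilon_m),\tag{19}$$

$$\|f_{\mathbf z,\lambda}-f_\rho+U_0f_\rho\|_s\le C\omega(\lambda)+o(\varepsilon_m).\tag{20}$$

*Proof.* Write $U^j-U_0^j=\sum_{i<j}U^i(U-U_0)U_0^{j-1-i}$. By (2), (3), (17) and $\|U_0f_\rho\|_K\le R\lambda^r$, the left side of (18) is at most $C\lambda^r\omega(\lambda)\log m$. This is at most $m^{-c}\omega(\lambda)$ for $\lambda\le\sqrt{\lambda_*}$, and at most $m^{-c}\varepsilon_m$ otherwise. So (18) holds.

Next, $\|(T+\lambda)^sv_\lambda\|_K^2\le\lambda^{2s-1}H(\lambda)$, and the right side is nonincreasing. It is of order $\omega^2(\lambda)$ on $I_m$. On $[\lambda_+,1]$, both it and $\omega^2$ are $o(\varepsilon_m^2)$, because $\lambda_*\le m^{-1/4}$. Together with (2) and (18), this proves (20).

For $s=\frac12$ we have $\sqrt{\lambda_-}=o(\varepsilon_m)$. So for both values of $s$, (2) and (18) give

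$$|w_\lambda|_s=(1+o(1))\psi_0(\lambda)+o(\omega(\lambda)+\varepsilon_m).$$

Now (19) follows from (6) and (11) on $I_m$, and from the triangle inequality on $[\lambda_+,1]$. □

**Theorem 2.2.** *Suppose that Assumptions 1–3 hold and fix $\tau>0$. With probability tending to one, uniformly over $f_\rho\in\Omega_{r,R}$ with $\|f_\rho\|_\rho\ge\tau$,*

$$\|f_{\mathbf z,\lambda_{\rm glob}}-f_\rho\|_s\le C\varepsilon_m^{2\mu/(1+\mu)} .$$

*Proof.* Let $\lambda=\lambda_{\rm glob}$. Since $\psi_0(\lambda_*)\le R\varepsilon_m$, minimality and (19) give $\psi_0(\lambda)+\omega(\lambda)\le C\varepsilon_m$. As in [17], we first bound the parameter. The moment inequality gives

$$\psi_0(\lambda)\ge\frac\lambda4\|L_K^{3/2}f_\rho\|_K\ge\frac{\lambda\tau^3}{4R^2},$$

so $\lambda\le C\varepsilon_m$.

Now split the spectrum of $L_K$ at $\bar t=\varepsilon_m^{2/(1+\mu)}$. Above $\bar t$ we have $(I-U_0)^{-1}\le1+\lambda/\bar t$, and below $\bar t$ we use the source condition. Thus

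$$\|U_0f_\rho\|_s\le(1+\lambda/\bar t)\psi_0(\lambda)+R\bar t^{\mu}\le C\varepsilon_m^{2\mu/(1+\mu)} .$$

The claim follows from (20). □

The mechanism of Theorem 2.1 also works for deterministic noise. Let $T$ be any bounded nonnegative operator on a Hilbert space, let $f_\rho$ and $\zeta$ be any vectors, and put $f_{\mathbf z,\lambda}=(T+\lambda)^{-1}(Tf_\rho+\zeta)$. This is Tikhonov regularization of a general linear problem, and (4), (5) and Proposition 2.1 remain valid. The hypothesis below is the inequality that [17, 18] derive from their Muckenhoupt-type noise condition. We impose nothing on the solution, but the rule now uses the constant $\Gamma$.

**Theorem 2.3.** *Suppose that $|v_\lambda|_s\le\Gamma|Uv_\lambda|_s$ on a compact interval $J\subset(0,\infty)$, where $\Gamma\ge1$. Put $\eta=\Gamma^{-2}$. Let $\hat\lambda$ be the largest point of $J$ such that $l'^\eta\psi(l')\le3\Gamma\,l^\eta\psi(l)$ for all $l\le l'\le\hat\lambda$ in $J$. Then, for every $f_\rho$,*

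$$|f_{\mathbf z,\hat\lambda}-f_\rho|_s\le7\Gamma^2\min_{\lambda\in J}\big(|a_\lambda|_s+|v_\lambda|_s\big).$$

*Proof.* If $\lambda\le\hat\lambda$, Proposition 2.1 gives $|f_{\mathbf z,\hat\lambda}-f_{\mathbf z,\lambda}|_s\le3\sqrt3\,\Gamma^2\psi(\lambda)$. Since $\psi(\lambda)\le|a_\lambda|_s+|v_\lambda|_s$, the bound follows.

Let $\lambda>\hat\lambda$. By (4),

$$D|v_l|_s^2=-2\langle Uv_l,v_l\rangle_s\le-2|Uv_l|_s^2\le-2\eta|v_l|_s^2,$$

so $l^\eta|v_l|_s$ is nonincreasing on $J$. Suppose that $|a_l|_s<|v_l|_s/(2\Gamma)$ at $l=\hat\lambda$. By monotonicity and continuity, the same holds from the left end of $J$ to some point beyond $\hat\lambda$. On that range $|v_l|_s/(2\Gamma)\le\psi(l)\le\frac32|v_l|_s$, which contradicts the maximality of $\hat\lambda$. Hence the error is at most $(1+2\Gamma)|a_{\hat\lambda}|_s\le3\Gamma|a_\lambda|_s$. □

**Remark 2.1.** Theorem 2.3 applies with $J=I_m$ under Assumptions 1 and 3 alone. The first part of the proof of Proposition 2.2 still gives $H(\lambda)\asymp\lambda^{-1/b}/m$. Use (8) at $z$ and at $1/z$. This shows that $\pi_\lambda$ has mass at most $C(z^{-1/b}+z^{1/b-1})$ outside $[1/z,1-1/z]$. For a large fixed $z$ this mass is at most $\frac12$, and (9) gives the hypothesis with $\Gamma^2=2z^3$.

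## 3 Parameter Choice Rules for Several Penalties

We return to the scheme (1), with $\lambda_1>0$. The operators $B_j$ may depend on $\mathbf x$ and on an independent unlabeled sample, as a graph Laplacian does. The penalty balancing principle [1, 5] looks for parameters such that

$$\lambda_1\|f_{\mathbf z,\boldsymbol\lambda}\|_K^2=\lambda_2\|B_2f_{\mathbf z,\boldsymbol\lambda}\|_K^2=\gamma^{-1}\|S_{\mathbf x}f_{\mathbf z,\boldsymbol\lambda}-\mathbf y\|_m^2.\tag{21}$$

With noisy labels the residual of a good estimator does not tend to zero. This rules out consistency for a fixed weight $\gamma$.

**Proposition 3.1.** *Suppose that Assumption 1 holds and fix $\gamma>0$. With probability tending to one, every solution of (21) satisfies*

$$\|f_{\mathbf z,\boldsymbol\lambda}-f_\rho\|_K\ge|f_{\mathbf z,\boldsymbol\lambda}-f_\rho|_{1/2}\ge\min\Big\{\frac{\sigma_0}2,\frac{\sigma_0^2}{2\gamma(M+R)}\Big\}-o(1).$$

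*Proof.* Let $d=S_{\mathbf x}(f_{\mathbf z,\boldsymbol\lambda}-f_\rho)$ and $\boldsymbol\xi=(\xi_i)_{i\le m}$. Take the inner product of the normal equation with $f_{\mathbf z,\boldsymbol\lambda}$ and use (21). This gives

$$\frac2\gamma\|\boldsymbol\xi-d\|_m^2=\langle\boldsymbol\xi-d,S_{\mathbf x}f_\rho+d\rangle_m\le o(1)+(M+R)\|d\|_m .$$

If $\|d\|_m\le\sigma_0/2$, the left side is at least $\sigma_0^2/(2\gamma)-o(1)$. □

As a replacement, we add the residual to the quasi-optimality function. The residual detects the part of the target that $\psi$ misses, while $\psi$ accounts for the fitted noise. Put

$$Q=\lambda_1I+\sum_{j\ge2}\lambda_jB_j^*B_j,\qquad A=S_{\mathbf x}(T+Q)^{-1}S_{\mathbf x}^*,\qquad W=A-A^2 .$$

The matrix $A$ is symmetric, and $0\le A<I$. Differentiating along the ray through $\boldsymbol\lambda$ gives

$$\psi(\boldsymbol\lambda):=\Big|\sum_j\lambda_j\partial_{\lambda_j}f_{\mathbf z,\boldsymbol\lambda}\Big|_{1/2}=\|W\mathbf y\|_m .$$

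**Algorithm 1.** Multi-penalty quasi-optimality rule.

1. Using the inputs only, choose a set $\Lambda$ of at most $m^{C}$ parameter vectors, each with $\operatorname{Tr}W^2\ge\log^2m$. Choose weights $\gamma_{\boldsymbol\lambda}>0$, also from the inputs only.
2. Return a minimizer $\hat{\boldsymbol\lambda}\in\Lambda$ of $\|S_{\mathbf x}f_{\mathbf z,\boldsymbol\lambda}-\mathbf y\|_m^2+\gamma_{\boldsymbol\lambda}\psi^2(\boldsymbol\lambda)$.

Let $\Sigma=\operatorname{diag}(\sigma^2(x_i))$. We require

$$\gamma_{\boldsymbol\lambda}\operatorname{Tr}(W^2\Sigma)\ge3\operatorname{Tr}(A\Sigma)\qquad\text{for all }\boldsymbol\lambda\in\Lambda.\tag{22}$$

The computable weights $\gamma_{\boldsymbol\lambda}=3\max_iA_{ii}/(W^2)_{ii}$, with $0/0=0$, satisfy (22) for every kernel, all penalties and all variances.

**Theorem 3.1.** *Under Assumption 1 and (22), with probability tending to one,*

$$|f_{\mathbf z,\hat{\boldsymbol\lambda}}-f_\rho|_{1/2}^2\le(1+o(1))\min_{\boldsymbol\lambda\in\Lambda}\,(1+\gamma_{\boldsymbol\lambda})\,|f_{\mathbf z,\boldsymbol\lambda}-f_\rho|_{1/2}^2 .$$

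*Proof.* Condition on all the inputs, and let $\|\cdot\|$ be the Euclidean norm. Put $h=(I-A)S_{\mathbf x}f_\rho$ and

$$\ell=\|A\boldsymbol\xi-h\|^2=m\,|f_{\mathbf z,\boldsymbol\lambda}-f_\rho|_{1/2}^2 .$$

After multiplying by $m$ and subtracting $\|\boldsymbol\xi\|^2$, the criterion becomes

$$\mathcal C=\ell-2\boldsymbol\xi^\top A\boldsymbol\xi+2\boldsymbol\xi^\top h+\gamma_{\boldsymbol\lambda}\|Ah+W\boldsymbol\xi\|^2 .$$

For $0\le P\le I$ and $0<u\le1$, the Hanson–Wright inequality [25] gives

$$\mathrm{Prob}\big\{|\boldsymbol\xi^\top P\boldsymbol\xi-\operatorname{Tr}(P\Sigma)|>u\operatorname{Tr}P\big\}\le2e^{-cu^2\operatorname{Tr}P}.$$

Take $u=\log^{-1/4}m$ and $P=A,A^2,W^2$. Each of these matrices has trace at least $\log^2m$. Hoeffding's inequality gives $|\boldsymbol\xi^\top g|\le C\|g\|\sqrt{\log m}$ for $g=h,Ah,WAh$. By a union bound, simultaneously on $\Lambda$,

$$\ell=(1+o(1))\big(\|h\|^2+\operatorname{Tr}(A^2\Sigma)\big),\qquad\boldsymbol\xi^\top h=o(\ell),\qquad\boldsymbol\xi^\top A\boldsymbol\xi=(1+o(1))\operatorname{Tr}(A\Sigma),$$

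$$\|Ah+W\boldsymbol\xi\|^2=(1+o(1))\big(\|Ah\|^2+\operatorname{Tr}(W^2\Sigma)\big)\le(1+o(1))\ell .$$

By (22), the last term of $\mathcal C$ exceeds $2\boldsymbol\xi^\top A\boldsymbol\xi$. Therefore

$$(1-o(1))\ell\le\mathcal C\le(1+o(1))(1+\gamma_{\boldsymbol\lambda})\ell$$

on $\Lambda$, and the claim follows by minimality. □

The next result covers a region containing the a priori parameter choices of [1]. There a constant weight suffices, and no traces need to be computed.

**Corollary 3.1.** *Suppose that Assumptions 1 and 2 hold and fix $\kappa>0$. Let $\Lambda$, chosen from the inputs, consist of at most $m^C$ vectors with $\lambda_1\in I_m$ and $\sum_{j\ge2}\lambda_j\|B_j\|^2\le\kappa\lambda_1$. There is $\gamma_0=\gamma_0(b,\kappa,M/\sigma_0)$ such that, for each constant weight $\gamma\ge\gamma_0$, with probability tending to one,*

$$\|f_{\mathbf z,\hat{\boldsymbol\lambda}}-f_\rho\|_\rho^2\le(1+\gamma+o(1))\min_{\boldsymbol\lambda\in\Lambda}\|f_{\mathbf z,\boldsymbol\lambda}-f_\rho\|_\rho^2 .$$

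*Proof.* Let $A_1,W_1$ be the matrices for the single penalty $\lambda_1$. The conditional form of Proposition 2.2 gives

$$\operatorname{Tr}(W_1^2\Sigma)\asymp\operatorname{Tr}(A_1\Sigma)\asymp\mathcal N_\sigma(\lambda_1)\ge m^c,$$

where the implied constants depend only on $b$.

Since $\lambda_1I\le Q\le(1+\kappa)\lambda_1I$, we have $A\le A_1$. Also, the ordered eigenvalues of $S_{\mathbf x}Q^{-1}S_{\mathbf x}^*$ and $S_{\mathbf x}S_{\mathbf x}^*/\lambda_1$ agree up to the factor $1+\kappa$. An eigenvalue $t$ contributes $t^2/(1+t)^4$ to $\operatorname{Tr}W^2$. Hence $\operatorname{Tr}W^2\ge(1+\kappa)^{-2}\operatorname{Tr}W_1^2$. As $\sigma_0^2I\le\Sigma\le M^2I$, the hypotheses of Theorem 3.1 hold for $\gamma\ge\gamma_0$.

It remains to change the norm. The noise-free part of $f_{\mathbf z,\boldsymbol\lambda}$ has squared $K$-norm at most $\langle Qf_\rho,f_\rho\rangle_K/\lambda_1\le(1+\kappa)R^2$. The noise part has squared $K$-norm at most $\boldsymbol\xi^\top A\boldsymbol\xi/(m\lambda_1)$. Thus

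$$\lambda_-\|f_{\mathbf z,\boldsymbol\lambda}-f_\rho\|_K^2\le C\big(\log^2m+\boldsymbol\xi^\top A\boldsymbol\xi\big)/m\le C\ell/m .$$

By (2), the empirical and population errors agree on $\Lambda$ up to a factor $1+o(1)$. □

## 4 Academic Examples

We now construct targets for which the losses of the two minimizers occur. We use the notation of Proposition 2.4 and put $\tau=\frac R2t_1^{r+1/2}$.

The first target has a gap in its spectrum. The gap creates a false minimum of $\psi$.

**Theorem 4.1.** *Suppose that Assumptions 1–3 hold, $r>0$ and $\mu=r+s<1$. There are targets $f_\rho\in\Omega_{r,R}$, depending on $m$, with $\|f_\rho\|_\rho\ge\tau$, such that with probability tending to one*

$$\|f_{\mathbf z,\lambda_{\rm glob}}-f_\rho\|_s\ge c\,\varepsilon_m^{2\mu/(1+\mu)} .$$

*Proof.* By Assumption 3 there is $G>1$ such that every interval $(t/G,t]$ with $t\le t_1$ contains an eigenvalue. For a small constant $\delta>0$, put $\lambda_0=\delta\varepsilon_m$ and $\bar t=\lambda_0^{2/(1+\mu)}$. Since $\mu<1$, we have $\lambda_*=o(\bar t)$, $\bar t=o(\lambda_0)$ and $\varepsilon_m=o(\bar t^{\mu})$.

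Let $j_*$ be the largest integer with $G^{-j_*}\bar t\ge\lambda_*$. For $0\le j\le j_*$ choose $t_{n_j}\in(G^{-j-1}\bar t,G^{-j}\bar t]$. Define

$$f_\rho=\frac R2t_1^re_1+c_1\Big(\bar t^{\mu}\,t_{n_0}^{-s}e_{n_0}+\varepsilon_m\sum_{j=1}^{j_*}t_{n_j}^{-s}e_{n_j}\Big).$$

The sum $\sum_j(\varepsilon_m/t_{n_j}^\mu)^2$ is bounded by a convergent geometric series. So $f_\rho\in\Omega_{r,R}$ for a constant $c_1>0$ independent of $\delta$.

If $\lambda\le\lambda_*$, then $\omega(\lambda)\ge\varepsilon_m$. If $\lambda_*\le\lambda\le\bar t$, then some $t_{n_j}$ lies within a factor $G$ of $\lambda$, so $\psi_0(\lambda)\ge c\varepsilon_m$. By (19), $\psi\ge c_2\varepsilon_m$ on $[\lambda_-,\bar t]$, with $c_2$ independent of $\delta$.

On the other hand, the bound $\lambda t/(t+\lambda)^2\le\min\{\lambda/t,t/\lambda\}$ gives

$$\psi_0(\lambda_0)\le C\big(\lambda_0+\bar t^{1+\mu}/\lambda_0\big)=2C\delta\varepsilon_m,$$

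and $\omega(\lambda_0)=o(\varepsilon_m)$. For small $\delta$, (19) yields $\psi(\lambda_0)<c_2\varepsilon_m$. Hence $\lambda_{\rm glob}>\bar t$. At such a parameter, $\|U_0f_\rho\|_s\ge c_1\bar t^{\mu}/2$ and $\omega=o(\varepsilon_m)$. The claim follows from (20). □

The second target makes $\psi$ decrease very slowly over many scales, while the approximation error accumulates.

**Theorem 4.2.** *Let $s=0$ and $0<r<1$. Suppose that Assumptions 1 and 2 hold and that $t_n=t_1n^{-b}$. There are targets $f_\rho\in\Omega_{r,R}$, depending on $m$, with $\|f_\rho\|_\rho\ge\tau$, such that with probability tending to one*

$$\|f_{\mathbf z,\lambda_{\rm loc}}-f_\rho\|_K\ge c\,\varepsilon_m\sqrt{\log m}.$$

*Proof.* Put $n_*=\lfloor\lambda_*^{-1/b}\rfloor$ and $\alpha=1/\log m$. For a small constant $\delta>0$, define

$$f_\rho=\frac R2t_1^re_1+\delta\varepsilon_m\sum_{n=2}^{n_*}n^{-1/2}(n/n_*)^{\alpha/2}e_n .$$

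Here $e^{-1}\le(n/n_*)^\alpha\le1$. The $K$-norm of $L_K^{-r}$ applied to the second term is at most $C\delta$, so $f_\rho\in\Omega_{r,R}$ for small $\delta$.

Since $r<1$, we can fix $c_3>0$ such that $\bar\lambda=m^{c_3}\lambda_*\le\min\{\lambda_+,m^{-c_3}\varepsilon_m\}$. We show that $\psi$ decreases on $[\lambda_-,\bar\lambda]$.

For $\lambda$ in this interval, let $F(x)=z^2/(1+z)^4$, where $z=\lambda x^b/t_1$. Then $\psi_0(\lambda)\le C\varepsilon_m$, and

$$D\psi_0^2=\frac{\delta^2\varepsilon_m^2}b\sum_{n=2}^{n_*}(n/n_*)^\alpha F'(n)+O(\lambda^2).$$

The function $(x/n_*)^\alpha F'(x)$ has total variation $O(\lambda^{1/b})$ on $[1,n_*]$. So the sum differs by $O(\lambda^{1/b})$ from

$$\int_1^{n_*}(x/n_*)^\alpha F'(x)\,dx\le F(n_*)-\frac\alpha e\int_1^{n_*}F(x)\frac{dx}x .$$

Since $0<\beta<2$, we have $F(n_*)\le C(\lambda_*/\lambda)^\beta$. For $\lambda\ge\lambda_*$ the last integral is at least a positive constant, because its range contains $[\lambda^{-1/b}/4,\lambda^{-1/b}/2]$. Consequently

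$$D\psi_0^2\le C\delta^2\omega^2-c\,\delta^2\alpha\,\varepsilon_m^2\mathbf 1_{\{\lambda\ge\lambda_*\}}+m^{-c}\varepsilon_m^2 .$$

By (18),

$$2\langle(I-2U)w_\lambda,w_\lambda\rangle_K=D\psi_0^2+O\big(m^{-c}(\omega^2+\varepsilon_m^2)\big).$$

Since $D\psi^2=-2\theta\psi^2$, relations (6) and (12) now give

$$D\psi^2\le-(c-C\delta^2)\omega^2-c\,\delta^2\alpha\,\varepsilon_m^2\mathbf 1_{\{\lambda\ge\lambda_*\}}+Cm^{-c}(\omega^2+\varepsilon_m^2).$$

For small $\delta$ and large $m$ the right side is negative. For $\lambda<\lambda_*$ this uses $\omega\ge\varepsilon_m$, and for $\lambda\ge\lambda_*$ it uses $m^{-c}=o(\alpha)$.

Hence $\lambda_{\rm loc}\ge\bar\lambda$. At such a parameter $\omega\le\varepsilon_m$, and

$$\|U_0f_\rho\|_K^2\ge\frac{\delta^2\varepsilon_m^2}{4e}\sum_{\bar\lambda^{-1/b}\le n\le n_*}\frac1n\ge c\,\delta^2\varepsilon_m^2\log m .$$

The claim follows from (20). □

## 5 Conclusion

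The quasi-optimality function contains enough information to choose the parameter optimally, up to a constant factor, with no self-similarity condition on the target. Its first corner does so without any knowledge of the noise or the smoothness. Its first local minimizer can lose $\sqrt{\log m}$, and its global minimizer can lose a power of $m$. For several penalties, adding the residual to the same function gives an oracle inequality, whereas penalty balancing with a fixed weight is inconsistent under noise.

The statistical results are asymptotic. Assumption 2 excludes exponentially decaying spectra, such as that of the Gaussian kernel. Outside the region of Corollary 3.1, the multi-penalty inequality is proved only in the empirical norm, and its weights may be large when the spectrum has wide gaps. These cases remain open.
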